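# The Critical Stepsize of Proximal and Federated Random Reshuffling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal and Federated Random Reshuffling (ProxRR and FedRR) run a full epoch of gradient steps before a single proximal or averaging step. Their theory requires $\gamma\le 1/L_{\max}$ and treats reshuffling and shuffling once alike. We ask how large the stepsize can actually be, and answer for least squares with $n$ sub-Gaussian samples per device in dimension $d\gg n$. With isotropic features and enough devices, FedRR is stable up to $\gamma=\pi/\sqrt{nd}$. This exceeds $1/L_{\max}$ by a factor of order $\sqrt{d/n}$. The constant $\pi$ is exact: on overparameterized problems, FedRR diverges in expectation above it. At those same stepsizes, *every* fixed order converges, so the divergence is caused by reshuffling. For Gaussian features we also find the stability boundary at every ratio of parameters to samples, including ProxRR with a subspace constraint. The results follow from a closed-form limit, in operator norm, for an epoch averaged over all orders.

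## 1 Introduction

Supervised models are usually trained by passing over the data in shuffled order. In federated learning the data are spread over many devices, each typically holding far fewer samples than the model has parameters. Mishchenko, Khaled and Richtárik [1] handle regularization and communication with one idea: finish an epoch, then apply one proximal step. For devices, that step averages the local models.

We study their method on the problem
$$
\min_{x\in\mathbb R^d} f(x)+R(x),\qquad f(x)=\frac1{2N}\sum_{m=1}^M\sum_{i=1}^n(a_{mi}^\top x-b_{mi})^2=\frac{\|Ax-b\|^2}{2N}. \tag{1}
$$
There are $M$ devices and $N=Mn$ samples, and $R$ is proper, closed and convex. The rows on device $m$ form the matrix $A_m$. The following assumption is in force throughout.

**Assumption 1.** We have $a_{mi}=\Sigma_m^{1/2}z_{mi}$. All coordinates of all $z_{mi}$ are independent, with mean zero, variance one and sub-Gaussian norm at most $\kappa$. The covariances satisfy $\|\Sigma_m\|\le1$ and $\operatorname{tr}\Sigma_m^2\ge\lambda d$. The constants $\kappa,\lambda>0$ are fixed, while $n\to\infty$, $n/d\to0$ and $\log M=o(\sqrt n)$.

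Thus $L_{\max}=\max\|a_{mi}\|^2$ is of order $d$. "With high probability" (w.h.p.) means with probability tending to one over the features. In statements about iterates, $\mathbb E$ is over the orders only. We write $u\ll v$ for $u/v\to0$. Orders are denoted by $\sigma$, and $\pi$ is always the number $3.14\ldots$

**Proximal and federated reshuffling.** The bounds of [1] have been refined in several directions [2–4]; see the survey [5]. These analyses use stepsizes $O(1/L_{\max})$. On a single device without a regularizer, such a restriction is necessary: the epoch matrix has determinant $\prod_i(1-\gamma\|a_i\|^2)$ in every order. In ProxRR and FedRR, however, a proximal step follows the epoch. *How unstable an epoch can that one step repair, and does the answer depend on reshuffling?*

**Large stepsizes.** Projection permits larger full-gradient steps [6], and averaging permits extrapolation at the server [7]. Closest to our setting, Jeong and Needell [8] apply hard thresholding once per Kaczmarz epoch. They use large inner steps for exactly orthogonal rows, where an epoch equals a full gradient step. For sub-Gaussian rows, they combine inner steps far below $1/L_{\max}$ with an outer extrapolation.

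**Reshuffling versus shuffling once.** Lok, Sonthalia and Rebrova [9] show that a symmetric matrix governs the mean reshuffled iterate for least squares. They observe that it can be indefinite, give a stability condition for two mini-batches, and compute limiting spectra numerically. De Sa et al. [10] compare shuffling rules on square Gaussian systems at stable stepsizes. Constructed examples show that reshuffling can be slower than other rules [11, 12]. A factor $\pi$ also appears in the example of [12], which concerns speed when every step is stable. To our knowledge, the stability threshold of FedRR has not been determined before.

## 2 Contributions

> **Algorithm 1: FedRR and FedSO [1].** For $t=0,\dots,T-1$:
>
> 1. Each device takes an order $\sigma_m$ of its samples. FedRR draws fresh, independent, uniform orders. FedSO keeps the orders of round $0$.
> 2. Each device starts at $x_t$ and applies $x\leftarrow x-\gamma(a_{mi}^\top x-b_{mi})a_{mi}$ in that order, ending at $y_m$.
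> 3. The server sets $x_{t+1}=\operatorname{prox}_{\gamma nR}\big(\frac1M\sum_m y_m\big)$.
>
> For $M=1$ these are ProxRR and ProxSO.

**From smoothness to interference.** An epoch differs from a full gradient step only through inner products of *distinct* samples.

**Example 1.** Let $M=1$, $n=2$ and $g=\gamma\langle a_1,a_2\rangle$. An epoch maps $x$ to $x-\gamma A^\top B(Ax-b)$, where $B$ is $\begin{pmatrix}1&0\\-g&1\end{pmatrix}$ or its transpose. In either order, all eigenvalues of $B$ equal one. The average of the two matrices has eigenvalues $1\pm g/2$, so it can be indefinite.

For large $n$, the relevant scales are
$$
\Lambda_m=\sqrt{n\operatorname{tr}\Sigma_m^2},\qquad \Lambda=\max_m\Lambda_m,\qquad c=\gamma\Lambda .
$$
For isotropic features, $\Lambda=\sqrt{nd}\ll L_{\max}$.

**The critical stepsize is $\pi/\Lambda$.** If $M\gg\sqrt{d/n}$, a guarantee of the form proved in [1] holds for all $c<\pi$ (Theorem 2). If $N\ll d$ and $R=0$, FedRR diverges in expectation for every fixed $c>\pi$ (Theorem 3). The devices may be heterogeneous, and the one with the largest $\Lambda_m$ sets the threshold.

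**Results for SO.** For standard Gaussian features, $R=0$ and $\sqrt{d/n}\ll M\ll d/n$, three shuffling rules have three different stability ranges.

| Rule | Converges | Diverges |
|---|---|---|
| One order alternating with its reverse (Theorem 5) | $c<1$ | $c>1$ |
| Fresh random orders (Theorems 2 and 3) | $c<\pi$ | $c>\pi$ |
| Any fixed order (Theorem 4) | every fixed $c$ | for no fixed $c$ |

**Application to ProxRR.** Theorem 6 gives the exact stability boundary when the number of free parameters is proportional to the number of samples.

## 3 Preliminaries

**Definition 1 (Interference).** Let $H_m$ be $A_mA_m^\top/\Lambda_m$ with its diagonal set to zero. For an order $\sigma$, let $H_{m,\sigma}$ keep only those entries $(i,j)$ of $H_m$ for which $j$ is visited before $i$. Let $B$ be block diagonal with blocks $(I+\gamma\Lambda_mH_{m,\sigma_m})^{-1}$, and let $\bar B=\mathbb EB$.

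Reversing the orders transposes $B$, so $\bar B$ is symmetric. The next lemma is the classical correspondence between Kaczmarz sweeps and successive over-relaxation [13].

**Lemma 1.** With $\beta=\gamma/M$, Algorithm 1 satisfies
$$
x_{t+1}=\operatorname{prox}_{\gamma nR}\big(x_t-\beta A^\top B(Ax_t-b)\big). \tag{2}
$$

Our main technical result computes $\bar B$. Define
$$
\phi_c(x)=e^{-cx/2}\,\frac{\sin\big(c\sqrt{1-x^2/4}\big)}{c\sqrt{1-x^2/4}} . \tag{3}
$$
The fraction equals one when its denominator vanishes. For $|x|>2$ it has the form $\sinh(y)/y$ and is positive. Let $\nu$ be the semicircle law on $[-2,2]$.

**Theorem 1.** Fix $c_0>0$. There is a constant $\Gamma$ such that, for every fixed $\varepsilon>0$ and continuous function $h$, w.h.p. all devices satisfy:

1. $\|H_m\|$, $\|H_{m,\sigma}\|$ and $\|(I+zH_{m,\sigma})^{-1}\|$ are at most $\Gamma$, for all $n!$ orders and all complex $|z|\le c_0$.
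2. $\big\|\mathbb E_\sigma(I+zH_{m,\sigma})^{-1}-\phi_z(H_m)\big\|\le\varepsilon$ for all $z\in[0,c_0]$.
3. $\big|\frac1n\operatorname{tr}h(H_m)-\int h\,d\nu\big|\le\varepsilon$.

The threshold can be read from (3). For $c<\pi$, the function $\phi_c$ is positive everywhere. For $c>\pi$, it is negative on part of $(-2,2)$, where $H_m$ has eigenvalues.

The proofs are in the supplementary material. Theorem 1 uses color coding [14] and the known link between Chebyshev polynomials and non-backtracking walks [15]. Part 1 is a finite-size counterpart, uniform over orders, of the limiting quasinilpotence of triangular Gaussian matrices [16].

## 4 Theory for stepsizes below $\pi/\Lambda$

**Theorem 2.** Let $M\gg\sqrt{d/n}$ and fix $c_0<\pi$. There are constants $\rho,C>0$ such that w.h.p. the following holds simultaneously for all $\gamma\le c_0/\Lambda$, $b$, $R$ and $x_0$. Suppose $R$ is $\mu_R$-strongly convex with $\mu_R\ge0$, and $\mu=\mu_R+\lambda_{\min}(A^\top A)/N>0$. Then FedRR and the solution $x_*$ of (1) satisfy
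$$
\mathbb E\|x_T-x_*\|^2\le(1+\rho\gamma\mu n)^{-T}\|x_0-x_*\|^2+\frac{C\gamma^2\Lambda^2f(x_*)}{\mu}.
$$
If $R=0$, the bound also holds with $\mu$ the smallest nonzero eigenvalue of $A^\top A/N$ and $x_*$ the minimizer nearest to $x_0$.

**Comparison with the original guarantee.** The linear phase now takes $O\big((1+\mu^{-1}\sqrt{d/n})\log\frac1\varepsilon\big)$ rounds. The restriction $\gamma\le1/L_{\max}$ of [1] gives $d/n$ in place of $\sqrt{d/n}$. At the largest stepsizes the second term is $O(f(x_*)/\mu)$, so the gain matters most near interpolation.

The speedup holds for the iterates themselves. Take $\Sigma_m=I$, $R=0$ and $N\ll d$. By (2), one round removes at most a fraction $2\Gamma\gamma d/M$ of the error. Halving the error therefore takes $\Omega(M)$ rounds when $\gamma=O(1/L_{\max})$, and $\Theta(M\sqrt{n/d})$ rounds at any fixed $c<\pi$.

## 5 Theory for stepsizes above $\pi/\Lambda$

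In this section $R=0$ and $N\ll d$. Then w.h.p. $Ax=b$ is solvable for every $b$. We let $x_*$ be the solution nearest to $x_0$.

**Theorem 3 (Reshuffling diverges).** Fix $\pi<c_1\le c_0$.

1. There is $\delta>0$ such that w.h.p., for every $c\in[c_1,c_0]$ and every $b$, FedRR started at any $x_0$ outside an affine hyperplane satisfies
$$
\inf_{T\ge0}\,(1+\delta\gamma d/M)^{-2T}\,\mathbb Ef(x_T)>0 .
$$
2. Suppose also that $\Sigma_m=I$, $M\gg\sqrt{d/n}$ and $c>\pi$ is fixed. Let $b=Ax_\circ$, where $x_0-x_\circ$ is an independent standard Gaussian vector. For every fixed $K$, there is $T=O(M/(\gamma d))$ such that $f(x_T)\ge Kf(x_0)$ with probability tending to one.

Part 2 shows that growth occurs in typical runs. A constant positive server stepsize only rescales $\beta$ in (2), so it cannot remove the divergence in part 1.

**Theorem 4 (Fixed orders converge).** Let $M\gg\sqrt{d/n}$ and fix any $c_0<\infty$. There is $C$ such that w.h.p., for all $\gamma\le c_0/\Lambda$, all $b$ and $x_0$, and *all* choices of orders, FedSO satisfies
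$$
\|x_T-x_*\|\le C\Big(1-\frac{\lambda\gamma d}{2M}\Big)^T\|x_0-x_*\|.
$$

**Comparison of RR and SO.** Each round moves the global model only slightly. FedRR therefore follows $\bar B$, which has negative eigenvalues. FedSO follows a single $B$, whose eigenvalues all equal one. For $c>\pi$, each of the $(n!)^M$ choices of orders gives a convergent method, yet switching among them at random gives a divergent one.

## 6 Extensions

We keep $R=0$ and $N\ll d$.

**Alternating orders.** FlipFlop [17] follows an order by its reverse. Applied to one fixed order, it has a smaller stability range than either rule above.

**Theorem 5.** Let the features be standard Gaussian, $M\gg\sqrt{d/n}$, and $c$ fixed. Let each device alternate between one order and its reverse. W.h.p., for all choices of orders, the method converges if $c<1$. If $c>1$, it diverges from every $x_0$ outside an affine hyperplane.

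The proof also shows that for $c>1$, every possible round expands some direction. So for $1<c<\pi$, the mean-square contraction in Theorem 2 depends on averaging over orders.

**Rare reshuffling.** Suppose the devices change orders together, once every $\lceil\frac{2M}{\lambda\gamma d}\log(2C)\rceil$ rounds. Under the assumptions of Theorem 4, the error halves between changes. This restores convergence at any fixed $c$.

**Few devices.** With fewer devices, a different constraint binds first.

**Proposition 1.** Let $\Sigma_m=I$, $M\ll\sqrt{d/n}$ and $\gamma=\eta M/d$ with fixed $\eta>0$. W.h.p., every round multiplies $\|Ax_t-b\|$ by $|1-\eta|+o(1)$, uniformly over orders.

The critical stepsize of FedRR thus grows as $2M/d$ for $M\ll\sqrt{d/n}$, and saturates at $\pi/\sqrt{nd}$ for $\sqrt{d/n}\ll M\ll d/n$.

## 7 Proximal reshuffling and the phase diagram

When samples outnumber free parameters, the feasible residuals can avoid the negative directions of $\bar B$. For $c>\pi$, put $s_0=1/|\min\phi_c|$ and
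$$
\alpha_*(c)=\sup_{0\le s<s_0}\int\frac{s\phi_c}{1+s\phi_c}\,d\nu .
$$
Then $0<\alpha_*(c)<1$, and $\alpha_*(c)\to0$ exponentially fast as $c\to\infty$.

**Theorem 6.** Let the features be standard Gaussian, and let $\gamma=c/\sqrt{nd}$ with $c$ fixed. Let $R$ be the indicator of a deterministic subspace $V$ of dimension $k$, where $k/N\to\alpha\in(0,\infty)$. Let $b\in AV$ and $x_0\in V$, and let $x_*$ be the solution nearest to $x_0$. W.h.p., FedRR behaves as follows.

1. Suppose $c<\pi$, or $c>\pi$ and $\alpha<\alpha_*(c)$. Then
$$
\mathbb E\|x_T-x_*\|^2\le(1-\rho\gamma\mu n)^T\|x_0-x_*\|^2 .
$$
Here $\rho>0$ is a constant, and $\mu$ is the smallest nonzero eigenvalue of the Hessian of $f|_V$.
2. Suppose $c>\pi$ and $\alpha>\alpha_*(c)$. Then $\|\mathbb Ex_T-x_*\|$ grows geometrically for every $x_0$ outside an affine hyperplane of $V$.

Taking $M=1$ gives the phase diagram of ProxRR. Taking $V=\mathbb R^d$ gives that of unregularized FedRR with $N$ proportional to $d$. In both cases the threshold is exactly $\pi$ whenever $\alpha\ge1$.

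**Scope.** The results are asymptotic and concern the squared loss with bounded $c$. We do not treat the boundary cases, or convergence of unregularized FedRR when $M\asymp\sqrt{d/n}$. We prove divergence of reshuffling in expectation and growth with high probability, but not almost sure divergence.

# Supplementary Material

## A Basic notions and preliminaries

Constants may depend on $\kappa$, $\lambda$ and parameters declared fixed, but not on $n,d,M$. We take $n$ sufficiently large and use five known facts.

**(F1) Hanson–Wright [18].** Let $z$ have independent coordinates as in Assumption 1, and let $X$ be a fixed matrix. With probability at least $1-2e^{-u}$,
$$|z^\top Xz-\operatorname{tr}X|\le C(\|X\|_F\sqrt u+\|X\|u).$$

**(F2) Smallest singular value [19].** For $n\le d$, the smallest singular value of an $n\times d$ standard Gaussian matrix is at least $\sqrt d-\sqrt n-u$ with probability at least $1-e^{-u^2/2}$.

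**(F3) Escape through a mesh [20].** Let $Q$ be a closed subset of the unit sphere. Put $w(Q)=\mathbb E\sup_{r\in Q}\langle g,r\rangle$ for standard Gaussian $g$. If $w(Q)<\ell:=j/\sqrt{j+1}$, a uniformly random subspace of codimension $j$ misses $Q$ with probability at least $1-3.5e^{-(\ell-w(Q))^2/18}$.

**(F4) Marchenko–Pastur equation [21].** Let $G$ be $N\times k$ standard Gaussian, with $k/N\to\alpha\in(0,\infty)$. Let $D$ be symmetric, possibly indefinite, bounded in norm and independent of $G$, with limiting spectral law $\omega$. Then $G^\top DG/k$ has a limiting spectral law $\xi$. Its transform $g(z)=\int(y-z)^{-1}d\xi(y)$ satisfies
$$z=-\frac1{g(z)}+\frac1\alpha\int\frac{y}{1+yg(z)}\,d\omega(y),\qquad\operatorname{Im}z>0.$$

**(F5) Proximal operator [1].** A solution satisfies $x_*=\operatorname{prox}_{\gamma nR}(x_*-\gamma n\nabla f(x_*))$. The map $\operatorname{prox}_{\gamma nR}$ multiplies squared distances by at most $(1+2\gamma n\mu_R)^{-1}$.

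**Lemma 2.** Let $Y$ have $j$ rows $(\Phi_iz_i)^\top$, where the $z_i\in\mathbb R^d$ are as in Assumption 1 and the $\Phi_i$ are fixed $d\times d$ matrices of norm at most one. With probability at least $1-2e^{-u}$,
$$\|YY^\top-\mathbb EYY^\top\|\le C\big(\sqrt{d(j+u)}+j+u\big).$$

*Proof.* For a unit vector $v$, write $Y^\top v=\Phi z$, where $z$ stacks the $z_i$ and $\Phi=[v_1\Phi_1,\dots,v_j\Phi_j]$. Since $\Phi\Phi^\top\preceq I_d$, we have $\|\Phi^\top\Phi\|\le1$ and $\|\Phi^\top\Phi\|_F\le\sqrt d$. Apply (F1) with $u+j\log9$ at each point of a $\frac14$-net of the sphere of size at most $9^j$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. ∎

Taking $Y=A$ and $u=N$ shows that w.h.p. $\|A\|^2\le C(d+N)$. If $N\ll d$, it also gives
$$
AA^\top/d=D_0+E,\qquad D_0=\operatorname{diag}\Big(\frac{\operatorname{tr}\Sigma_m}{d}I_n\Big),\qquad\lambda I\preceq D_0\preceq I,\qquad\|E\|=o(1). \tag{4}
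$$

*Proof of Lemma 1.* On device $m$, let $r_i$ be the residual of sample $i$ at the moment it is visited. The local iterate is then $x_t-\gamma\sum_{j\text{ before }i}r_ja_{mj}$. Hence $r=A_mx_t-b_m-\gamma\Lambda_mH_{m,\sigma_m}r$ and $y_m=x_t-\gamma A_m^\top r$. Solve for $r$ and average over devices. ∎

## B Proof of Theorem 1

Fix one device and drop its index, so that $A$ is $n\times d$ in this section. We prove the claims with failure probability $O(e^{-\sqrt n})$. A union bound then covers all $M=e^{o(\sqrt n)}$ devices.

### B.1 A bound for all orders

Let $\mathcal E$ be the event that
$$
\|A_SA_S^\top-(\operatorname{tr}\Sigma)I\|\le C_0\Lambda\,(|S|/n)^{1/4}\quad\text{for all row sets }S, \tag{5}
$$
$$
\|A\Sigma A^\top/\operatorname{tr}\Sigma^2-I\|\le C_0\sqrt{n/d}. \tag{6}
$$
For (5), apply Lemma 2 to each set of size $j$ with $u=4\sqrt{jn}$, and recall that $\Lambda\ge\sqrt{\lambda nd}$. Since $\log\binom nj\le j\log(en/j)\le2\sqrt{jn}$, the total failure probability is at most $2ne^{-2\sqrt n}$. For (6), take $\Phi_i=\Sigma$ and $u=n$. Thus $\mathbb P(\mathcal E^c)\le e^{-\sqrt n}$.

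Work on $\mathcal E$. Removing a diagonal at most doubles the norm, so principal submatrices of $H$ satisfy $\|H_S\|\le2C_0(|S|/n)^{1/4}$.

Let $t_j$ be the largest norm of $(H_\sigma)_S$ over all $\sigma$ and all $|S|\le2^j$. Split $S$ into its earlier and later halves. Then $(H_\sigma)_S$ is a block-diagonal matrix plus one off-diagonal block of $H_S$. Therefore
$$t_j\le t_{j-1}+2C_0(2^j/n)^{1/4},\qquad t_0=0.$$
Summing the geometric series gives, for all $\sigma$ and $S$,
$$
\|(H_\sigma)_S\|\le C_1(|S|/n)^{1/4}. \tag{7}
$$

Fix a radius $r$, and choose an integer $p$ with $rC_1(2/p)^{1/4}\le\frac12$. Divide the order into $p$ consecutive groups of size at most $2n/p$. Write $H_\sigma=D+L$, where $D$ is block diagonal and $L$ is strictly block triangular. By (7), $r\|D\|\le\frac12$ and $\|L\|\le2C_1$.

For $|z|\le r$, the $p$-th power of $(I+zD)^{-1}zL$ vanishes. Hence
$$
\|(I+zH_\sigma)^{-1}\|\le2\sum_{j<p}(4rC_1)^j=:\Gamma(r).
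$$
This proves part 1. Cauchy's coefficient estimate also gives
$$
\|H_\sigma^k\|\le\Gamma(r)\,r^{-k}\quad\text{for all }k\ge0. \tag{8}
$$

### B.2 A key lemma for self-avoiding walks

Let $Q_0=I$. For $k\ge1$, let $(Q_k)_{ij}$ be the sum of $H_{i_0i_1}\cdots H_{i_{k-1}i_k}$ over *distinct* indices $i=i_0,\dots,i_k=j$. A walk contributes to $H_\sigma^k$ exactly when its visiting times strictly decrease. For distinct indices this has probability $1/(k+1)!$, so
$$
\mathbb E_\sigma H_\sigma^k=\frac{Q_k}{(k+1)!}. \tag{9}
$$

**Lemma 3.** For fixed $k\ge1$ and $\varepsilon>0$, with probability $1-O(e^{-\sqrt n})$,
$$\|HQ_k-Q_{k+1}-Q_{k-1}\|\le\varepsilon .$$

*Proof.* An entry of $HQ_k$ sums over walks $(i,i_0,\dots,i_k)$ with $i_0,\dots,i_k$ distinct. Walks in which $i$ is a new index give $Q_{k+1}$. Walks with $i=i_0$ have weight zero. Let $Z_l$ collect the walks with $i=i_l$, so that
$$HQ_k=Q_{k+1}+\sum_{l=1}^kZ_l .$$

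Color the indices independently and uniformly with the $q=k+1$ colors $0,\dots,k$. Call the coloring $\chi$, and let $P_a$ be the coordinate projection onto color $a$. The event that $i_a$ has color $a$ for every $a$ has probability $q^{-q}$ for distinct indices, and zero otherwise. Consequently,
$$
Z_l=q^q\,\mathbb E_\chi\big[\Delta_lP_lHP_{l+1}\cdots HP_k\big],\qquad
Q_{k-1}=q^{q-1}\,\mathbb E_\chi\big[P_1HP_2\cdots HP_k\big]. \tag{10}
$$
Here $\Delta_l$ is diagonal. Its entry at $i$ is $(HP_0H\cdots P_{l-1}H)_{ii}$ if $i$ has color $l$, and zero otherwise. We show that $\Delta_1$ is close to $P_1/q$ and that the other $\Delta_l$ are small.

Let $i$ have color $l$. Put $Y=P_0HP_1\cdots HP_{l-1}$, which means $Y=P_0$ if $l=1$. Then
$$
(\Delta_l)_{ii}=z_i^\top Xz_i,\qquad X=\Lambda^{-2}\,\Sigma^{1/2}A^\top YA\,\Sigma^{1/2}.
$$
The matrix $X$ involves only rows of colors $0,\dots,l-1$, so it does not depend on $z_i$. Its rank is at most $n$. On $\mathcal E$ we have $\|Y\|\le C$, and (6) yields
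$$
\|X\|\le\frac Cn,\qquad\|X\|_F\le\frac C{\sqrt n},\qquad\Big|\operatorname{tr}X-\frac{\operatorname{tr}Y}n\Big|\le C\sqrt{\frac nd}. \tag{11}
$$

For $l\ge2$, we have $\operatorname{tr}Y=0$ because $P_{l-1}P_0=0$. For $l=1$, the ratio $\operatorname{tr}Y/n$ is the fraction of indices with color $0$. Fix $\delta>0$. By Hoeffding's inequality, this fraction is within $\delta/3$ of $1/q$, except with probability $e^{-\Omega(n)}$.

Condition on $\chi$ and on all rows except row $i$. This determines whether (11) holds. When it does, (F1) gives $|z_i^\top Xz_i-\operatorname{tr}X|\le\delta/3$, except with conditional probability $e^{-\Omega(n)}$.

Call $\chi$ *bad* if $\|\Delta_1-P_1/q\|>\delta$, or if $\|\Delta_l\|>\delta$ for some $l\ge2$. A union bound over $i$ and $l$ gives
$$\mathbb P_{A,\chi}(\mathcal E\text{ holds and }\chi\text{ is bad})\le e^{-\Omega(n)}.$$
By Markov's inequality, with probability $1-O(e^{-\sqrt n})$ over $A$, the event $\mathcal E$ holds and $\mathbb P_\chi(\chi\text{ is bad})\le\delta$.

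On $\mathcal E$, all factors in (10) have bounded norm for every coloring. Thus $\|Z_1-Q_{k-1}\|\le C\delta$, and $\|Z_l\|\le C\delta$ for $l\ge2$, with $C$ independent of $\delta$. Choose $\delta$ small enough. ∎

### B.3 Summing the series

Define $U_0=1$, $U_1=x$ and $U_{k+1}=xU_k-U_{k-1}$. Since $Q_0=I$, $Q_1=H$ and $\|H\|\le2C_0$, Lemma 3 and induction make $\|Q_k-U_k(H)\|$ arbitrarily small for any fixed finite range of $k$. By (9),
$$
\mathbb E_\sigma(I+zH_\sigma)^{-1}=\sum_{k\ge0}\frac{(-z)^kQ_k}{(k+1)!}.
$$

For $|z|\le c_0$, (8) bounds the tail beyond $k=K$ by $\Gamma(2c_0)2^{-K}$. The series with $U_k(H)$ in place of $Q_k$ also has a uniformly small tail, because $|U_k(x)|\le(1+|x|)^k$. Choosing $K$ first and then applying Lemma 3 makes the two series differ by at most $\varepsilon$.

For $x=\zeta+\zeta^{-1}$, we have $U_k(x)=(\zeta^{k+1}-\zeta^{-k-1})/(\zeta-\zeta^{-1})$. Therefore
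$$
\sum_{k\ge0}\frac{(-z)^kU_k(x)}{(k+1)!}=\frac{e^{-z\zeta}-e^{-z/\zeta}}{-z(\zeta-\zeta^{-1})}=\phi_z(x). \tag{12}
$$
This proves part 2.

For $k\ge1$, we have $\operatorname{tr}Q_k=0$ and $\int U_k\,d\nu=0$. The $U_k$ span all polynomials, so part 3 holds for polynomials. Uniform approximation on a compact interval containing the spectrum and $[-2,2]$ extends it to continuous $h$. ∎

## C Main convergence and divergence proofs

### C.1 Proof of Theorem 2

Set
$$\rho=\tfrac12\min\{\phi_z(x):0\le z\le c_0,\ |x|\le\Gamma\}\in(0,\tfrac12].$$
By Theorem 1, w.h.p. $\bar B\succeq\rho I$, $\|B\|\le\Gamma$ and $\|B-I\|\le c\Gamma^2$ for all admissible $\gamma$. Moreover,
$$
\varepsilon:=\beta\|A\|^2\le C\Big(\frac{\sqrt{d/n}}M+\sqrt{\frac nd}\Big)\to0 .
$$

Put $e=x_t-x_*$, $u=Ae$ and $w=(B-I)(Ax_*-b)$. By (2) and (F5),
$$
(1+2\gamma n\mu_R)\|x_{t+1}-x_*\|^2\le\|e-\beta A^\top(Bu+w)\|^2 .
$$
Expand the square and use $2|\langle u,w\rangle|\le\frac\rho2\|u\|^2+\frac2\rho\|w\|^2$. Conditionally on $x_t$, the right side has expectation at most
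$$
\|e\|^2-\beta\big(\tfrac32\rho-2\varepsilon\Gamma^2\big)\|u\|^2+\beta\big(\tfrac2\rho+2\varepsilon\big)\mathbb E\|w\|^2 .
$$

Let $\mu_f=\lambda_{\min}(A^\top A)/N$. We have $\|u\|^2\ge N\mu_f\|e\|^2$, $\|w\|^2\le2c^2\Gamma^4Nf(x_*)$ and $\beta N=\gamma n$. Once $4\varepsilon\Gamma^2\le\rho$, it follows that
$$
(1+2\gamma n\mu_R)\,\mathbb E\|x_{t+1}-x_*\|^2\le(1-\rho\gamma n\mu_f)\,\mathbb E\|x_t-x_*\|^2+C\gamma nc^2f(x_*).
$$
The resulting contraction factor is nonnegative and at most $(1+\rho\gamma n\mu)^{-1}$. Unrolling gives an additive term of at most $Cc^2f(x_*)/(2\mu_R+\rho\mu_f)$, which proves the bound.

If $R=0$ and $x_*$ is the nearest minimizer, then $e$ stays in the row space of $A$. The smallest nonzero eigenvalue can then replace $\mu_f$. ∎

### C.2 Proof of Theorem 3

Put $\eta=\gamma d/M$, $W=I-\beta A^\top BA$ and $\bar W=\mathbb EW$. The errors $e_t=x_t-x_*$ lie in the row space. They satisfy $e_{t+1}=W_te_t$ with independent copies $W_t$ of $W$, so $\mathbb Ee_T=\bar W^Te_0$.

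*Part 1.* Choose a device with $\Lambda_m=\Lambda$. Theorem 1(3), applied to finitely many bump functions, shows that its spectrum is w.h.p. within any fixed distance of every point of $[-2,2]$. By compactness, $\min_{[-2,2]}\phi_c$ is uniformly negative for $c\in[c_1,c_0]$. Theorem 1(2) therefore gives a constant $\delta'>0$ and, for each such $c$, a unit vector $r$ with $r^\top\bar Br\le-\delta'$.

By (4), there is $e$ with $Ae=r$ and $\|e\|^2\le2/(\lambda d)$. Its Rayleigh quotient shows that the symmetric matrix $\bar W$ has an eigenvalue $\theta\ge1+\delta'\lambda\eta/2$. A corresponding unit eigenvector $v$ lies in the row space. By (4) and Jensen's inequality,
$$
\mathbb Ef(x_T)\ge\frac{\lambda d}{4N}\langle v,\mathbb Ee_T\rangle^2=\frac{\lambda d}{4N}\,\theta^{2T}\langle v,e_0\rangle^2 .
$$
The value $\langle v,x_*\rangle$ is the same for all solutions. Hence $\langle v,e_0\rangle=0$ defines an affine hyperplane of starting points.

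*Part 2.* Now $\eta\to0$ and $J:=AA^\top/d=I+o(1)$. On the row space, $\bar W$ is orthogonally equivalent to $I-\eta J^{1/2}\bar BJ^{1/2}$. By Theorem 1, it has at least $pN$ eigenvalues above $1+\delta\eta$, for some constants $p,\delta>0$.

The vector $e_0$ is standard Gaussian in the row space. With probability tending to one, at least a fraction $p/2$ of its squared norm lies in these eigenspaces. For fixed $\tau>0$ and $T=\lceil\tau/\eta\rceil$, this gives
$$\|\bar W^Te_0\|\ge\sqrt{p/2}\;e^{\delta\tau/2}\|e_0\|.$$

The deviation from the mean is a sum of orthogonal martingale differences:
$$e_T-\bar W^Te_0=\sum_{t<T}\bar W^{T-1-t}(W_t-\bar W)e_t .$$
Since $\|W_t-I\|\le2\Gamma\eta$, its mean square is at most
$$T(4\Gamma\eta)^2(1+2\Gamma\eta)^{2T}\|e_0\|^2=O(\eta)\|e_0\|^2.$$
Finally, $f(x_t)=(1+o(1))\,d\|e_t\|^2/(2N)$. Choose $\tau$ large in terms of $K$ and apply Chebyshev's inequality. ∎

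### C.3 Proof of Theorem 4

Let $X=I-B$, $p=4/\lambda$ and $c_m=\gamma\Lambda_m$. On block $m$,
$$
(I-wX)^{-1}=(I+c_mH_{m,\sigma_m})\big(I+(1-w)c_mH_{m,\sigma_m}\big)^{-1}.
$$
Theorem 1(1) with radius $(1+p)c_0$ bounds this for all $|w|\le p$ and all orders. Cauchy's estimate gives $\|X^j\|\le C_2p^{-j}$. Define the norm $|r|=\sup_{j\ge0}p^j\|X^jr\|$. Then
$$\|r\|\le|r|\le C_2\|r\|,\qquad|Xr|\le\tfrac\lambda4|r|.$$

By (2) and (4), the residuals $r_t=Ax_t-b$ satisfy
$$
r_{t+1}=\big[(I-\eta D_0)+\eta D_0X-\eta EB\big]r_t,\qquad\eta=\gamma d/M\to0 .
$$
The matrix $D_0$ is scalar on each block, so it commutes with $X$. In the new norm, $D_0$ and $I-\eta D_0$ therefore have operator norms at most $1$ and $1-\eta\lambda$. Thus
$$
|r_{t+1}|\le\big(1-\eta\lambda+\tfrac14\eta\lambda+\eta C_2\Gamma\|E\|\big)|r_t|\le\big(1-\tfrac12\eta\lambda\big)|r_t|.
$$
On the row space, (4) gives $\frac\lambda2d\|e\|^2\le\|Ae\|^2\le2d\|e\|^2$. This converts the residual bound into the claim. ∎

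## D Proofs for the extensions

*Proof of Theorem 5.* Reversing the orders replaces $W$ by $W^\top$, so two rounds multiply the error by $W^\top W$. Let $H=\operatorname{diag}(H_m)$. Since $B^{-1}+B^{-\top}=2I+cH$,
$$
W^\top W=I-\beta(BA)^\top\big(2I+cH-\beta AA^\top\big)BA .
$$
Here $\beta\|A\|^2\to0$, and $BA$ maps the row space bijectively onto $\mathbb R^N$.

Apply (F2) with $u=n^{1/3}$ on every device, and use (5) with $|S|=1$ to control the diagonals. This gives $\lambda_{\min}(H)\ge-2-o(1)$. Theorem 1(3) gives $\lambda_{\min}(H)\le-2+o(1)$.

If $c<1$, the middle factor is positive definite. All eigenvalues of $W^\top W$ on the row space then lie in $[0,1)$. If $c>1$, the middle factor has a negative eigenvalue, so $W^\top W$ has an eigenvalue above one. ∎

*Proof of Proposition 1.* Here $c=\eta M\sqrt{n/d}\to0$, so $\|B-I\|\le c\Gamma^2\to0$ uniformly over orders. By (4), the residual update matrix is $I-\eta(AA^\top/d)B=(1-\eta)I+o(1)$. ∎

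## E Proofs for the phase diagram

### E.1 Properties of $\alpha_*$

Write $\phi=\phi_c$ with $c>\pi$. Since $\phi>0$ for $|x|\ge2$, its minimum over $\mathbb R$ is attained in $(-2,2)$. By (12), $\int\phi\,d\nu=1$.

The integral defining $\alpha_*$ has derivative one at $s=0$, so $\alpha_*>0$. Its integrand is less than one, and is negative where $\phi<0$. Hence $\alpha_*\le\nu(\phi>0)<1$.

The inequality $y/(1+y)\le y$ for $y>-1$ gives $\alpha_*\le s_0$. For $c\ge3\pi/2$, evaluating $\phi$ at $x=-2\sqrt{1-9\pi^2/(4c^2)}$ gives $s_0\le\frac{3\pi}2e^{-\sqrt{c^2-9\pi^2/4}}$.

### E.2 Proof of Theorem 6

**Reduction.** Let the columns of $O$ be an orthonormal basis of $V$, and put $F=AO$. In these coordinates, $e_{t+1}=(I-\beta F^\top BF)e_t$. W.h.p., $\beta\|F\|^2=O(\gamma n)\to0$.

If $F^\top\bar BF\succeq\rho F^\top F$, then
$$
\mathbb E\big[\|e_{t+1}\|^2\mid e_t\big]\le\|e_t\|^2-\beta\big(2\rho-\beta\|F\|^2\Gamma^2\big)\|Fe_t\|^2\le(1-\rho\gamma\mu n)\|e_t\|^2 .
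$$
If instead $F^\top\bar BF$ has a negative eigenvalue, the mean diverges as in Section C.2. Theorem 1 thus settles the case $c<\pi$. Assume from now on that $c>\pi$.

**Decoupling.** Write $A_m=S_mU_m$ with $S_m=(A_mA_m^\top)^{1/2}$. By rotational invariance, $U_m$ is independent of $S_m$. Take independent copies $S_m'$ of the $S_m$, and put $G_m=S_m'U_m$. The $G_m$ are independent standard Gaussian matrices. They are independent of all $S_m$, and hence of all $H_m$.

By (5), $\max_m\|S_m(S_m')^{-1}-I\|=o(1)$ w.h.p. Stack the matrices $G_mO$ into $G$, and put $D=\operatorname{diag}(\phi(H_m))$. Then $G$ is $N\times k$ standard Gaussian and independent of $D$. For any fixed $\rho\ge0$, Theorem 1 gives
$$
F^\top(\bar B-\rho I)F=G^\top(D-\rho I+E')G,\qquad\|E'\|=o(1). \tag{13}
$$

**The case $\alpha<\alpha_*$.** Choose $0<s<s_0$ with $\int(1+s\phi)^{-1}d\nu<1-\alpha$. Choose $\rho>0$ so small that $1+s(\phi-2\rho)$ is bounded below by a positive constant, and
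$$
v:=\int\frac{d\nu}{1+s(\phi-2\rho)}<1-\alpha .
$$
Put $P=I+s(D-2\rho I)\succ0$, and let $Q$ be the set of unit vectors $r$ with $r^\top Dr\le2\rho$. Every $r\in Q$ has $r^\top Pr\le1$, so $\langle g,r\rangle\le(g^\top P^{-1}g)^{1/2}$ for all $g$. Therefore
$$w(Q)^2\le\operatorname{tr}P^{-1}=(v+o(1))N.$$

Given $D$, the range of $G$ is a uniformly random subspace of codimension $(1-\alpha+o(1))N$. By (F3), it misses $Q$ w.h.p. Hence $G^\top DG\succeq2\rho G^\top G$, and (13) gives $F^\top\bar BF\succeq\rho F^\top F$.

**The case $\alpha>\alpha_*$.** By Theorem 1(3), the spectral law of $D$ converges to the image of $\nu$ under $\phi$. Let $\xi$ and $g$ be as in (F4). Multiplying that equation by $g$, and separately taking its imaginary part, gives for $\operatorname{Im}z>0$
$$
\alpha\big(1+zg(z)\big)=\int\frac{\phi\,g(z)}{1+\phi\,g(z)}\,d\nu,\qquad
\int\frac{\phi^2}{|1+\phi\,g(z)|^2}\,d\nu\le\frac\alpha{|g(z)|^2}. \tag{14}
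$$

Suppose that $\xi$ is supported on $[0,\infty)$. Then $g$ extends continuously to $(-\infty,0)$, is positive there, and tends to zero at $-\infty$. By Fatou's lemma, the inequality in (14) holds at negative $z$ as well.

That inequality rules out $g(z)=s_0$. Indeed, the smooth function $1+s_0\phi$ vanishes at a point of $(-2,2)$, where $\nu$ has positive density, so the integral would be infinite. By continuity, $0<g(z)<s_0$ for all $z<0$.

Dominated convergence now extends the identity in (14) to $z<0$, giving $\alpha(1+zg(z))\le\alpha_*$. Let $z\uparrow0$. Since $g$ is bounded, we obtain $\alpha\le\alpha_*$, a contradiction.

Thus $\xi((-\infty,-\delta))>0$ for some $\delta>0$, and w.h.p. $\lambda_{\min}(G^\top DG)\le-\delta k$. The error term $G^\top E'G$ in (13) has norm $o(k)$. Taking $\rho=0$ shows that $F^\top\bar BF$ has a negative eigenvalue. ∎
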